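# SIMULTANEOUS CONFIDENCE BANDS FOR SINGLE-INDEX MODELS WITH A WEAKLY IDENTIFIED OR UNIDENTIFIED INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study simultaneous confidence bands for the link function of a single-index model without assuming that the index can be estimated consistently. The covariates have a fixed dimension $p\ge2$ and a smooth positive density on a bounded convex set. The errors are independent of the covariates and have four moments. We first show that the Gumbel limit for the maximal deviation of an undersmoothed, trimmed local linear estimator holds uniformly over a Hölder ball of links, constant links included, when the direction comes from a suitable pilot fit. We then construct an honest band over a known Hölder ball of order $m>1$. Asymptotically it is at most $(p-1)^{m/(2m+1)}$ times as wide as the minimax band for a known, least favourable index. Without being told the strength of the link, it reduces this factor by an explicit amount as the strength grows, reaching one beyond a threshold. For normal errors, the band has finite-sample coverage, and its constant is asymptotically minimax at every polynomial order of strength and every confidence level above one half.

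*Key words and phrases:* Exact minimax constant, honest confidence band, local linear smoother, single-index model, weak identification.

## 1. Introduction

A single-index model (SIM) lets a response depend on several covariates through one linear combination,

$$Y=\eta(\beta_0^TX)+\varepsilon. \tag{1.1}$$

The link $\eta$ and the unit vector $\beta_0\in\mathbb R^p$ are unknown, and the error $\varepsilon$ is independent of $X$ with mean zero and variance $\sigma^2$. Root-$n$ estimators of $\beta_0$ were given by Härdle, Hall, and Ichimura (1993) and Carroll et al. (1997), among others.

Simultaneous confidence bands (SCBs) based on extreme value limits go back to Bickel and Rosenblatt (1973). For (1.1), Li et al. (2014) derived a Gumbel limit for the local linear estimator with a profile least squares index and bandwidth $n^{-\rho}$, $1/5<\rho<1/3$. Gu and Yang (2015) showed that any root-$n$ consistent index gives a kernel estimator, and a band, equivalent to those for the true index. Cai, Jin, and Wang (2020) treated longitudinal data, and Tang and Dette (2024) gave bootstrap bands based on smoothing splines.

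These results concern a fixed link for which the index is well estimated. A nearly flat link carries little information on $\beta_0$, and a constant link carries none; Andrews and Cheng (2012) study the parametric form of this difficulty. Rates of estimation that need no identification were obtained by Goldenshluger and Lepski (2008, 2009) and Lepski and Serdyukova (2014). The last paper proved that an unknown direction costs a logarithmic factor in pointwise estimation, and Serdyukova (2026) studies such lower bounds for multi-index models. For univariate regression, the exact sup-norm constant is due to Korostelev (1993) and Donoho (1994), and Gaïffas (2007) treated random designs. We know of no corresponding constant for the link of a SIM.

We obtain two improvements, for fixed $p$ and covariates with a smooth positive density on a bounded convex set. First, with a pilot direction and trimming, the Gumbel limit of Li et al. (2014, Theorems 2 and 4) holds uniformly over links and directions. It needs no consistent index estimator, two derivatives of the link instead of three, and only $1/5<\rho<1/2$.

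Second, we find how narrow a band can be if it is honest, that is, if its coverage holds uniformly. Suppose that the link lies in a known Hölder ball of order $m>1$ and that its strength, defined in (2.1), is at least $n^{-\kappa}$. For normal errors and confidence levels above one half, the minimax width is asymptotically the known-index width multiplied by

$$\Gamma(\kappa)=\max\{1,(p-1)\theta\}^{m/(2m+1)},\qquad \theta=1-(2m+1)\left(\tfrac12-\kappa\right)_+ . \tag{1.2}$$

One band attains this width for all $\kappa$, and for all error laws with four moments. For $m=2$ it is narrower than the undersmoothed bands by a power of $n$.

Section 2 gives the uniform Gumbel limit. Section 3 gives the optimal band and the matching lower bound, and Section 4 discusses limitations. All proofs are in the supplementary material that follows the references.

## 2. Estimation Procedure

### 2.1. Model and conditions

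We observe $(X_i,Y_i)$, $i=1,\dots,n$, from (1.1), with $p\ge2$ fixed. For $m>1$, let $m'$ be the largest integer smaller than $m$, and put

$$[\eta]_m=\sup_{u\ne v}\frac{|\eta^{(m')}(u)-\eta^{(m')}(v)|}{|u-v|^{m-m'}},\qquad \mathcal H=\{\eta:\mathbb R\to\mathbb R:\ \|\eta\|_\infty\le M,\ [\eta]_m\le L\},$$

where $L,M>0$. To fix its sign, the index is taken in a cap $\mathcal B=\{\beta:\|\beta\|=1,\ \beta^T\beta_c\ge c_{\mathcal B}\}$, with $\|\beta_c\|=1$ and $0<c_{\mathcal B}<1$. Let $\Theta=\mathcal H\times\mathcal B$. A pair $g=(\eta,\beta)$ is identified with the function $\eta(\beta^Tx)$ and with the vector of its values at $X_1,\dots,X_n$. Bands are sought on $\mathcal U=[b_1,b_2]$, $b_1<b_2$.

The *strength* of a link is

$$S(\eta)=\sup\Big\{\Big|\int\eta'\varphi\Big|:\ \varphi\in C^3(\mathbb R),\ \varphi=0\text{ off }\mathcal U,\ \|\varphi'''\|_\infty\le1\Big\}. \tag{2.1}$$

This seminorm vanishes exactly when $\eta$ is constant on $\mathcal U$. For $\kappa>0$, let $\Theta_n(\kappa)=\{(\eta,\beta)\in\Theta:S(\eta)\ge n^{-\kappa}\}$, and let $\Theta_n(\infty)=\Theta$.

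The laws of $X$ and $\varepsilon$ are fixed and unknown. We use the following conditions.

**C1.** The pairs $(X_i,\varepsilon_i)$ are i.i.d., $\varepsilon$ is independent of $X$, $E\varepsilon=0$, $E\varepsilon^2=\sigma^2>0$ and $E\varepsilon^4<\infty$.

**C2.** $X$ takes values in a bounded open convex set $\mathcal X$, on which its density $f_X$ is bounded, positive and twice continuously differentiable.

**C3.** $\mathcal U\subset\beta^T\mathcal X$ for every $\beta\in\mathcal B$.

**C4.** The kernel $K$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes off $[-1,1]$.

**C5.** $h=n^{-\rho}$ with $1/5<\rho<1/2$.

Under C2 and C3, the density $f_\beta(u)$ of $\beta^TX$ is positive and continuous on $\mathcal B\times\mathcal U$. By compactness, there are $\delta_0>0$ and a compact convex polytope $\mathcal K_0\subset\mathcal X$ with nonempty interior such that

$$\mathcal U_0=[b_1-\delta_0,b_2+\delta_0]\subset\beta^T\mathcal K_0\quad\text{for all }\beta\in\mathcal B.$$

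The estimator of this section uses such a $\mathcal K_0$ as a trimming set. The band of Section 3 does not need to know it.

### 2.2. Estimation of the link function

Take $m=2$, and use the first $n_0=\lceil n/\log n\rceil$ observations as a pilot sample. Let

$$\Delta(g)=\max_Q\frac{\big|\sum_{i\le n_0,\,X_i\in Q}\{Y_i-g(X_i)\}\big|}{\{(N_Q^0\vee n_0^{3/5})\log n_0\}^{1/2}},$$

where $Q$ ranges over parallelepipeds and $N^0_Q$ counts the pilot points in $Q$. Let $\tilde g=(\tilde\eta,\tilde\beta)$ be a measurable minimizer of

$$\Delta(g)+\|\eta\|_\infty+[\eta]_2$$

over all links and all $\beta\in\mathcal B$. One exists because the criterion is lower semicontinuous and has compact sublevel sets under locally uniform convergence. It does not depend on $L$ or $M$.

Put $\mathcal J=\{i>n_0:X_i\in\mathcal K_0\}$, $U_i=\tilde\beta^TX_i$ and $K_h=h^{-1}K(\cdot/h)$. Let $\hat\eta(u)$ be the intercept $a$ that minimizes

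$$\sum_{i\in\mathcal J}\{Y_i-a-b(U_i-u)\}^2K_h(U_i-u)$$

over $(a,b)$, and let

$$\hat f(u)=\frac1n\sum_{i\in\mathcal J}K_h(U_i-u),\qquad \hat\sigma^2=\frac1{|\mathcal J|}\sum_{i\in\mathcal J}\{Y_i-\tilde g(X_i)\}^2.$$

### 2.3. Asymptotic properties

Let $\nu_0=\int K^2$, $B=[2\log\{(b_2-b_1)/h\}]^{1/2}$ and

$$d_{n0}=B+B^{-1}\log\Big\{\frac1{2\pi}\Big(\frac{1}{\nu_0}\int K'^2\Big)^{1/2}\Big\}.$$

This is the centring of Bickel and Rosenblatt (1973). It differs from the expression printed in Li et al. (2014).

**Theorem 1.** *Let $m=2$. Under* C1–C5*, for every $x$ and uniformly over $(\eta,\beta_0)\in\Theta$,*

$$P\Big\{B\Big(\sup_{u\in\mathcal U}\Big\{\frac{nh\hat f(u)}{\nu_0\hat\sigma^2}\Big\}^{1/2}|\hat\eta(u)-\eta(u)|-d_{n0}\Big)<x\Big\}\longrightarrow\exp(-2e^{-x}).$$

*If $\log f_X$ is Lipschitz on $\mathcal X$ and $\kappa<1/2$, the same limit holds uniformly over $\Theta_n(\kappa)$ when $\hat\eta$ and $\hat f$ use all $i>n_0$, without trimming.*

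Hence, with $x_\alpha=-\log\{-\frac12\log(1-\alpha)\}$, the band

$$\hat\eta(u)\pm\Big(d_{n0}+\frac{x_\alpha}B\Big)\Big\{\frac{\nu_0\hat\sigma^2}{nh\hat f(u)}\Big\}^{1/2}$$

has coverage tending to $1-\alpha$ uniformly. The direction $\tilde\beta$ need not be close to $\beta_0$. The proof shows that the link is nearly constant at the scale of $\|\tilde\beta-\beta_0\|$, whatever that scale is.

## 3. The Narrowest Honest SCB

### 3.1. Construction

We test the residuals of each $g\in\Theta$ and take the envelope of the accepted links, as Dümbgen (2003) and Davies, Kovac, and Meise (2009) did in univariate regression. Here the critical values depend on the pair under test, and are smallest where that pair varies most. The constants $m$, $L$ and $M$ are taken as known. For $n\ge3$, put

$$\gamma=\frac m{2m+1},\qquad \lambda=\Big(\frac{\log n}n\Big)^{1/(2m+1)},\qquad \ell=\log\frac1\lambda .$$

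Let $\mathcal B_n$ be a maximal $(\lambda/\log n)$-separated subset of $\mathcal B$, and let $\bar\beta$ be a point of $\mathcal B_n$ nearest to $\beta$. Let $N_Q$ be the number of design points in $Q$.

A *frame* consists of a compact convex polytope $\mathcal K$ with rational vertices, positive integers $W$ and $D$, and an offset $o\in\{0,1\}$. Its *windows* are those intervals

$$I=[(4j+2o)W\lambda,\ (4j+2o+4)W\lambda),\qquad j\in\mathbb Z,$$

that meet $\mathcal U$. A window and a direction $a\in\mathcal B_n$ define the *slab* $\{x\in\mathcal K:a^Tx\in I\}$.

Consider the vectors in $\mathbb R^n$ that equal a polynomial in $X_i$ of degree at most $D$ on the slab and vanish off it. Let $\Pi_{a,I}$ be the orthogonal projection onto this space, and $\Pi^0_{a,I}$ the projection onto its vectors with sum zero.

Fix an enumeration of the frames. Among the first $\lceil\ell\rceil$, *retain* those for which $\binom{D+p}p\le\ell^{1/2}$ and every $\Pi_{a,I}$ has rank $\binom{D+p}p$ and diagonal entries at most $n^{-3/5}$.

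For $g=(\eta,\beta)$ and $\mathbf Y=(Y_1,\dots,Y_n)^T$, define

$$\hat\sigma_g^2=\frac{\|\mathbf Y-g\|^2}n,\qquad R=\frac{\mathbf Y-g}{\hat\sigma_g\sqrt{2\ell}},\qquad q(a)=\frac{p-1}\ell\log_+\frac{\|a-\beta\|}\lambda,$$

with $R=0$ if $\mathbf Y=g$. In each retained frame and each direction $a$, rank the windows in decreasing order of $\|\Pi^0_{a,I}g\|$, and set $\xi_a(I)=\ell^{-1}\log\operatorname{rank}(I)$. Let $e_{a,I}$ be a unit vector in the range of $\Pi^0_{a,I}$ with $e_{a,I}^Tg=\|\Pi^0_{a,I}g\|$. Ties are resolved by a fixed rule.

For a tolerance $\tau$, consider the following requirements. The last three are imposed in every retained frame and for every $a\in\mathcal B_n$.

**T1.** For every parallelepiped $Q$,
$$\Big|\sum_{X_i\in Q}R_i\Big|\le\{2(p+1)\sqrt{2m+1}+\tau\}(N_Q\vee n^{3/5})^{1/2}.$$

**T2.** For every window $I$,
$$\|\Pi_{a,I}R\|\le[q(a)+\min\{\xi_a(I),\xi_{\bar\beta}(I)\}]^{1/2}+\tau.$$

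**T3.** Fewer than $\lceil\ell\rceil$ windows have $\|\Pi_{a,I}R\|>1+\tau$.

**T4.** If $\|a-\beta\|\le\lambda\log n$ then, for each rank $k$, at least $\min(k,\lceil\ell\rceil)$ of the top $k$ windows have
$$e_{a,I}^TR\ge(\ell^{-1}\log k)^{1/2}-\tau.$$

Let $\tau(g)$ be the smallest $\tau\ge\ell^{-1/8}$ for which T1–T4 hold with probability at least $1-\alpha$ when the design is held fixed and $\mathbf Y-g$ is standard normal. Let $\mathcal C_n$ be the set of $g\in\Theta$ that satisfy T1–T4 with tolerance $\tau(g)$. The proposed band is

$$\mathcal I_n(u)=\Big[\inf_{(\eta,\beta)\in\mathcal C_n}\eta(u),\ \sup_{(\eta,\beta)\in\mathcal C_n}\eta(u)\Big], \tag{3.1}$$

taken to be empty if $\mathcal C_n$ is empty. It uses neither $\sigma$, $f_X$ nor $\kappa$.

### 3.2. Coverage and width

Let $A_m=\sup\{\psi(0):[\psi]_m\le1,\ \int\psi^2\le1\}$, and put

$$w_n(f)=A_mL^{1/(2m+1)}\Big\{\frac{2\sigma^2\log n}{(2m+1)nf}\Big\}^{\gamma}.$$

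This is the Korostelev–Donoho half-width for a known index whose density is $f$. Given $\kappa$, set

$$f^*(u)=\begin{cases}f_{\beta_0}(u),&\kappa<1/2,\\ \min_{\beta\in\mathcal B}f_\beta(u),&\kappa\ge1/2.\end{cases}$$

The relative width of a band $\mathcal I$ is

$$\mathcal W_\kappa(\mathcal I)=\sup_{u\in\mathcal U}\frac{\operatorname{length}\mathcal I(u)}{2w_n(f^*(u))}.$$

Recall $\Gamma(\kappa)$ from (1.2).

**Theorem 2.** *Let $m>1$ and $0<\alpha<1$. Under* C1–C3*, the band* (3.1) *has the following properties.*

(i) *The probability that $\eta(u)\in\mathcal I_n(u)$ for all $u\in\mathcal U$ tends to one uniformly over $\Theta$. For normal errors it is at least $1-\alpha$ for every $n\ge3$, conditionally on any design.*

(ii) *For every $\kappa\in(0,\infty]$ and $\delta>0$,*

$$\sup_{\Theta_n(\kappa)}P\{\mathcal W_\kappa(\mathcal I_n)>(1+\delta)\Gamma(\kappa)\}\longrightarrow0 .$$

**Theorem 3.** *Assume* C1–C3 *with normal errors, and let $m>1$, $\kappa\in(0,\infty]$ and $0<\alpha<1/2$. Let $\mathcal I_n'$ be any bands, possibly depending on $\kappa$, $\sigma$ and $f_X$, such that*

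$$\liminf_n\inf_{\Theta_n(\kappa)}P\{\eta(u)\in\mathcal I_n'(u)\text{ for all }u\in\mathcal U\}\ge1-\alpha.$$

*Then, for every $\delta>0$,*

$$\liminf_n\sup_{\Theta_n(\kappa)}P\{\mathcal W_\kappa(\mathcal I_n')\ge(1-\delta)\Gamma(\kappa)\}\ge1-2\alpha .$$

At any fixed link that is not constant on $\mathcal U$, the band (3.1) is thus asymptotically no wider than the known-index band. Over the whole ball, with normal errors, the cost of the unknown index is exactly $(p-1)^{m/(2m+1)}$. There is no cost when $p=2$. When $p\ge3$, the known-index width is attainable over $\Theta_n(\kappa)$ if and only if

$$\kappa\le\kappa^*=\frac12-\frac{p-2}{(p-1)(2m+1)} .$$

Table 1. The threshold and the largest cost for $m=2$.

| $p$ | 3 | 5 | 9 |
|---|---|---|---|
| $\kappa^*$ | 0.400 | 0.350 | 0.325 |
| $\Gamma(\infty)$ | 1.32 | 1.74 | 2.30 |

To interpret (1.2), note that at resolution $\lambda$ there are about $\lambda^{-1}$ locations. For $\theta>0$ there are also about $\lambda^{-(p-1)\theta}$ directions that the data cannot separate. A union bound over both suggests $1+(p-1)\theta$ inside the power in (1.2). Theorems 2 and 3 show that the correct quantity is the maximum of the two terms. The reason is that a link with many appreciable local features reveals its direction, while a link with few needs little allowance for multiplicity in location. The boundary between these cases, which appears in (S.11), is that for detecting a sparse mixture by its maximum; see Ingster (1997) and Donoho and Jin (2004).

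## 4. Concluding Remarks

An SCB for the link does not need a consistent estimate of the index, and the effect of weak identification on its width is given by (1.2). Our design condition concerns the joint density of $X$, whereas Li et al. (2014) impose smoothness only on the density of the index. In particular, we do not cover discrete covariates. Theorem 2 needs a known smoothness bound, as is usual for honest inference (Low (1997)). Finally, the pilot fit and the band (3.1) involve nonconvex searches, and the width results are asymptotic. We make no claim about computation or about width in small samples.

# Supplementary Material

## S1 Four lemmas

Constants $c,C>0$ may change from line to line, but do not depend on $n$ or on the pairs in $\Theta$. We start with three standard facts.

First, if $[\psi]_m$ is bounded and $\psi$ is bounded in $L_2$ on an interval of unit length, then $\psi,\dots,\psi^{(m')}$ are bounded there. This follows from Taylor's formula and the equivalence of norms on polynomials. Thus links in $\mathcal H$ are uniformly Lipschitz. Also, a locally bounded sequence with bounded seminorm has a locally uniformly convergent subsequence, whose limit obeys the same seminorm bound.

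Second, write $c_0=(2m+1)/(2\sigma^2)$ and $w(f)=\lambda^{-m}w_n(f)=A_mL^{1/(2m+1)}(c_0f)^{-\gamma}$. By scaling,

$$\sup\Big\{|\psi(0)|:\ [\psi]_m\le L,\ c_0f\int\psi^2\le r\Big\}=r^\gamma w(f). \tag{S.1}$$

Third, there are constants $C_k$ such that, with probability tending to one,

$$|N_Q-nP(X\in Q)|\le C_k\big[\{nP(X\in Q)\log n\}^{1/2}+\log n\big] \tag{S.2}$$

for every $k$ and every intersection $Q$ of $k$ half-spaces. This is the Vapnik–Chervonenkis relative deviation inequality (Boucheron, Bousquet, and Lugosi (2005, Theorem 5.1)), used with error probability $2^{-k}/n$ for each $k$.

Let $E_n$ be the event that (S.2) holds and $|n^{-1}\sum\varepsilon_i^2-\sigma^2|\le n^{-1/4}$. Then $P(E_n)\to1$.

**Lemma 1.** *Under* C1*, the conditional probability, given the design, that the true pair satisfies* T1–T4 *with $\tau=\ell^{-1/8}$ tends to one, uniformly in the pair and in the design.*

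**Proof.** Centre the variables $\varepsilon_i1\{|\varepsilon_i|\le n^{1/4}\}$, scale them to variance $1/(2\ell)$, and call the resulting vector $Z$. Since $E\varepsilon^4<\infty$, with probability tending to one no error is truncated, and $R$ equals $\{1+O(n^{-1/4})\}Z$ plus a vector of norm $O(n^{-1/4})$. The normalized thresholds are bounded, so it suffices to verify T1–T4 for $Z$ with $\tau=\ell^{-1/8}/2$.

Parallelepipeds cut out at most $(n+1)^{2p(p+1)}$ subsets of the design. By Bernstein's inequality, each violates T1 with probability at most $n^{-4(p+1)^2+o(1)}$. This settles T1.

Consider a sum of independent centred terms, bounded by $O(n^{-1/20})$ and with total variance one. By Feller (1943), the ratio of its upper tail to the standard normal tail tends to one uniformly on $[0,\log n]$. Thus, for unit vectors $e$ with $\max|e_i|\le n^{-3/10}$ and for bounded $x\ge0$,

$$c\ell^{-1/2}\exp(-\ell x^2)\le P(e^TZ>x)\le\exp(-\ell x^2). \tag{S.3}$$

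Every unit vector in the range of a retained $\Pi_{a,I}$ qualifies. The unit sphere of that range has a $(1/\ell)$-net with at most $(3\ell)^{\sqrt\ell}$ points. Since $\ell\tau^2=\ell^{3/4}/4$, for large $n$,

$$P(\|\Pi_{a,I}Z\|>x+\tau)\le\exp(-\ell x^2-\ell^{3/4}/5). \tag{S.4}$$

Summing over dyadic shells around $\beta$ gives $\sum_a\exp\{-\ell q(a)\}\le C\ell^p$. The harmonic series gives $\sum_I\exp[-\ell\min\{\xi_a(I),\xi_{\bar\beta}(I)\}]\le C\ell$. So T2 follows from (S.4) and a union bound.

For a given frame and direction there are at most $Ce^\ell$ windows, and their statistics are independent. By (S.4), T3 fails with probability at most $\{C\exp(-\ell^{3/4}/5)\}^{\ell}$. This is smaller than any power of $n$, so it can be summed over frames and directions.

For T4, put $x_k=(\ell^{-1}\log k)^{1/2}$. All $k$ with $x_k\le\tau/2$ are covered if $e_{a,I}^TZ\ge-\tau/2$ for the top $\lceil\ell\rceil$ windows. By (S.3) this fails with probability at most $\lceil\ell\rceil\exp(-\ell^{3/4}/16)$, and T4 involves only a power of $\ell$ many frames and directions.

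If $x_k>\tau/2$, then by (S.3) the expected number of the top $k$ windows with $e_{a,I}^TZ>x_k-\tau/2$ is at least $c\ell^{-1/2}\exp(\ell^{3/4}/16)$. By Chernoff's bound, the probability that there are fewer than $\lceil\ell\rceil$ is smaller than any power of $n$. A union bound completes the proof. ∎

Applied to normal errors, Lemma 1 shows that $\tau(g)=\ell^{-1/8}$ for all $g$ and all designs once $n$ is large.

The next lemma compares two pairs that fit the data equally well. Comparing two directions through auxiliary smoothers is an idea of Goldenshluger and Lepski (2008) and Lepski and Serdyukova (2014).

**Lemma 2.** *Assume* C2 *and* (S.2)*. Let $g_j=(\eta_j,\beta_j)\in\Theta$ for $j=1,2$, and put $G=g_1-g_2$ and $d=\|\beta_1-\beta_2\|$. Suppose that*

$$\Big|\sum_{X_i\in Q}G(X_i)\Big|\le C'\{(N_Q\vee n^{3/5})\log n\}^{1/2}\quad\text{for all parallelepipeds }Q. \tag{S.5}$$

*Fix a compact convex $\mathcal K\subset\mathcal X$ and $C''>0$. There are $r_0>0$ and $C$ for which the following hold.*

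(a) *If $s\in\beta_1^T\mathcal K$, $t\in\beta_2^T\mathcal K$ and $|s-t|\le C''d$, then $|\eta_1(s)-\eta_2(t)|\le C\lambda^m$.*

(b) *Let $\lambda\le H\le r_0d$, and let $\eta_j^H(s)$ be the mean of $\eta_j$ on $[s,s+H]$. For $s,t$ as in* (a)*,*
$$|\eta_1^H(s)-\eta_2^H(t)|\le C\lambda^m(\lambda/H)^{1/2}.$$

(c) *If $\lambda\le H\le r_0$, $s\in\beta_j^T\mathcal K$, and $\varphi\in C^3$ vanishes off $[-1,1]$, then*
$$d\,\Big|\int\eta_j'(s+Hv)\varphi(v)\,dv\Big|\le C\Big(1+\frac dH\Big)\|\varphi'''\|_\infty\,\lambda^m\Big(\frac\lambda H\Big)^{1/2}.$$

*Under* C3*, it follows that $d\,S(\eta_j)\le C(\log n/n)^{1/2}$.*

**Proof.** Use the coordinates $s=\beta_1^Tx$ and $z=(\beta_2-\beta_1)^Tx/d$, together with $p-2$ orthonormal coordinates orthogonal to both directions. If $d=0$, take $z$ along any unit vector orthogonal to $\beta_1$. Since $\mathcal B$ has diameter less than 2, this change of variables and its inverse are uniformly bounded. Now

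$$G=\eta_1(s)-\eta_2(t),\qquad t=s+dz.$$

Choose $r_0<1$ so that all coordinate cubes of half-side $4r_0$ centred in $\mathcal K$ lie in one compact subset of $\mathcal X$. Let $x_0$ be within $r_0$ of a point of $\mathcal K$ in each coordinate, and let $s_0,z_0,t_0$ be its values of $s,z,t$.

*A weighted inequality.* Let $V$ be a parallelogram of area $|V|\ge r_0^2\lambda$ in the square of half-side $2r_0$ about $(s_0,z_0)$. Parametrize $V$ affinely by the unit square, and measure $C^2$ norms in that parametrization. We claim that

$$\Big|\frac1{|V|}\iint_V\omega G\,ds\,dz\Big|\le C\|\omega\|_{C^2}\Big(\frac{\log n}{n|V|}\Big)^{1/2}. \tag{S.6}$$

Let $V'$ be the image of a subrectangle of the unit square. Let $Q$ be the product of $V'$ and the cube of half-side $r_0$ about $x_0$ in the other coordinates. By (S.2) and $n\lambda\ge n^{2/3}$, we have $N_Q\vee n^{3/5}\le Cn|V|$.

On $\mathcal X$, each $g_j$ is a mixture of indicators of half-spaces with bounded total mass, because $\eta_j$ is bounded and Lipschitz. Hence (S.2) and (S.5) give

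$$\Big|\iint_{V'}GF\,ds\,dz\Big|\le C\Big(\frac{|V|\log n}n\Big)^{1/2},$$

where $F(s,z)$ is the density integrated over the other coordinates in that cube. By C2, $1/F$ has bounded $C^2$ norm. The fundamental theorem of calculus in each variable writes $\omega/F$ as a mixture of indicators of sets $V'$, with total mass at most $C\|\omega\|_{C^2}$. This proves (S.6).

*Parts (a) and (b) at $(s_0,t_0)$.* Let $k$ be a polynomial on $[0,1]$ with integral one. For (a), let its moments of orders $1,\dots,m'$ vanish. For (b), let $k=1$. Recall that $\log n/n=\lambda^{2m+1}$.

If $d\le\lambda$, apply (S.6) with $\omega=k\otimes k$ on $[s_0,s_0+r_0\lambda]\times[z_0,z_0+r_0]$. By Taylor's formula the weighted mean is $G(x_0)+O(\lambda^m)$, so $|G(x_0)|\le C\lambda^m$.

If $d>\lambda$, define

$$M_1(H)=\int_0^1\eta_1(s_0+Hv)k(v)\,dv,\qquad M_2(H)=\int_0^1\eta_2(t_0+Hv)k(v)\,dv.$$

The rectangle $[s_0,s_0+H]\times[t_0,t_0+H']$ in $(s,t)$ is a parallelogram of area $HH'/d$ in $(s,z)$. On it, the mean of $G$ weighted by $k\otimes k$ is $M_1(H)-M_2(H')$. Take $H'=r_0d$ and $r_0\lambda\le H\le H'$, and write

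$$M_1(H)-M_2(H)=\{M_1(H)-M_2(H')\}-\{M_1(H')-M_2(H')\}+\{M_1(H')-M_2(H)\}.$$

The three areas are at least $r_0H$, so (S.6) bounds the left side by $C\lambda^m(\lambda/H)^{1/2}$. This is (b) at $(s_0,t_0)$. Taking $H=r_0\lambda$ and using Taylor's formula gives (a) there.

*General $s$ and $t$.* Changing only $z$ at a point of $\mathcal K$ shows that $|\eta_2(t)-\eta_2(t')|\le C\lambda^m$ whenever $t\in\beta_2^T\mathcal K$ and $|t-t'|\le r_0d$. Given $s$ and $t$ as in (a), choose $x\in\mathcal K$ with $\beta_1^Tx=s$. A bounded number of such steps joins $\beta_2^Tx$ to $t$ within the interval $\beta_2^T\mathcal K$. This proves (a), and the same argument for $\eta_j^H$ proves (b).

*Part (c).* By symmetry take $j=1$, and choose $x_0\in\mathcal K$ with $s_0$ equal to the given point. Let $\chi$ be a fixed smooth density on $\mathbb R$ supported in $[-r_0,r_0]$. Apply (S.6) on $[s_0-H,s_0+H]\times[z_0-r_0,z_0+r_0]$ with

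$$\omega=(d\,\partial_s-\partial_z)\Big\{\varphi\Big(\frac{s-s_0}H\Big)\chi(z-z_0)\Big\}.$$

Integration by parts gives $\iint\omega\,\eta_2(s+dz)=0$ and $\iint\omega\,\eta_1(s)=-dH\int\eta_1'(s_0+Hv)\varphi(v)\,dv$, which proves (c). The last assertion follows on taking $\mathcal K=\mathcal K_0$ and $H=r_0$ and using a partition of unity on $\mathcal U$. ∎

From now on, write $\|F\|_*=\|F\|/(\sigma\sqrt{2\ell})$ for $F\in\mathbb R^n$.

**Lemma 3.** *Assume* C2*,* C3 *and* (S.2)*, and fix a frame with $\mathcal K_0\subset\mathcal K\subset\mathcal X$. This frame is retained for all large $n$.*

*Let $a_n\in\mathcal B_n$, and let $v_n$ lie in a window $I_n$. Suppose that $a_n\to a$, $v_n\to v$ and $(I_n-v_n)/\lambda\to J$. Put $s=(a_n^Tx-v_n)/\lambda$, and let $y$ be the component of $x$ orthogonal to $a_n$, expressed in convergent orthonormal bases. Let $\nu(dy)=(f_X1_{\mathcal K})(va+y)\,dy$.*

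*If $F_n=\lambda^m\phi_n(s,y)$ on the slab and $\phi_n$ converges uniformly to a continuous $\phi$, then*

$$\|\Pi_{a_n,I_n}F_n\|_*^2\longrightarrow c_0\|\Pi_D\phi\|^2 .$$

*Here the norm is that of $L_2(J\times\mathbb R^{p-1},ds\,d\nu)$, and $\Pi_D$ is the projection onto polynomials of degree at most $D$. The corresponding limits hold for $\Pi^0$, and for the vectors on the slab without projection.*

**Proof.** Apply (S.2) to the intersections of the slab with boxes in $(s,y)$. It shows that the counting measure of the design in the slab, divided by $n\lambda$, converges weakly to $ds\,d\nu$. The support of $\nu$ is convex with nonempty interior, since $v$ is interior to $a^T\mathcal K$.

Polynomials of degree at most $D$ in $x$ are the same as those in $(s,y)$, so their normalized Gram matrices converge to a positive definite limit. The stated limits follow because $n\lambda^{2m+1}/(2\sigma^2\ell)\to c_0$. It also follows that $\Pi_{a_n,I_n}$ has the required rank and diagonal entries $O(1/(n\lambda))=o(n^{-3/5})$. Every sequence of slabs has a subsequence of the assumed form, so the frame is eventually retained. ∎

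**Lemma 4.** *Assume* C1–C3*. Consider any sequence of data sets in $E_n$ for which the true pair $g_0$ belongs to $\mathcal C_n$. Let $g_1,g_2\in\mathcal C_n$ and $u_n\in\mathcal U$, all depending on $n$, and put $d=\|\beta_1-\beta_2\|$. If*

$$\frac{p-1}\ell\log_+\frac d\lambda\to q\qquad\text{and}\qquad\min_{j=1,2}f_{\beta_j}(u_n)\to f,$$

*then*

$$\limsup_n\lambda^{-m}|\eta_1(u_n)-\eta_2(u_n)|\le2\max(1,q)^\gamma w(f).$$

**Proof.** On $E_n$, $\hat\sigma_g$ is bounded uniformly over $\Theta$. Hence T1 implies (S.5) for any two accepted pairs. By Lemma 2(a), $g_j-g_0\to0$ uniformly on compact subsets of $\mathcal X$. These differences are bounded, so (S.2) gives $\|g_j-g_0\|^2/n\to0$, and $\hat\sigma_{g_j}\to\sigma$. We may therefore use T2–T4 with $\sigma$ in place of $\hat\sigma_{g_j}$ and $o(1)$ in place of $\tau$.

Pass to a subsequence along which the upper limit is attained, $u_n,\beta_1,\beta_2$ converge, and $d/\lambda$ converges in $[0,\infty]$. In each case below we first extract limit functions at $u_n$. We then bound them using one frame at a time, passing to further subsequences as needed.

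The frames have $\mathcal K_0\subset\mathcal K\subset\mathcal X$. The offset is chosen so that one window, the *target*, contains $[u_n-W\lambda,u_n+W\lambda)$. To *exhaust the frames* is to let $D\to\infty$, then $W\to\infty$, and then $\mathcal K\uparrow\mathcal X$. In the last step the mass of $\nu$ at the target increases to the limiting index density, which is at least $f$.

When $d=O(\lambda)$, T2 for both pairs gives, for every window,

$$\|\Pi_{\bar\beta_1,I}(g_1-g_2)\|_*\le2+o(1). \tag{S.7}$$

*Case 1: $d/\lambda\to0$.* Use Lemma 2(c) with $H=T\lambda$ for a constant $T\ge1$, and with a $\varphi$ that has integral one and vanishing moments of orders $1,\dots,m'$. It gives

$$d\sup_{\mathcal U_0}|\eta_2'|\le C\lambda^mT^{-1/2}+Cd(T\lambda)^{m-1}.$$

Since $T$ is arbitrary, the left side is $o(\lambda^m)$.

By Lemma 2(a), we may assume that $\lambda^{-m}(\eta_1-\eta_2)(u_n+\lambda s)\to\psi(s)$ locally uniformly, with $[\psi]_m\le2L$. Therefore $(g_1-g_2)/\lambda^m\to\psi(s)$ uniformly on the target slab in direction $\bar\beta_1$. Exhausting the frames in (S.7) gives $c_0f\int\psi^2\le4$. By (S.1) applied to $\psi/2$, we have $|\psi(0)|\le2w(f)$.

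*Case 2: $d/\lambda$ has a finite positive limit.* All slabs and ranks are now taken in the direction $a=\bar\beta_1$. We may assume that $(\beta_2-a)/\lambda\to\zeta$, where $\zeta\neq0$ is orthogonal to the limiting direction.

By Lemma 2(a), any sequence of windows $I_n\ni v_n$ has a subsequence along which $\lambda^{-m}\{\eta_j(v_n+\lambda s)-\eta_1(v_n)\}\to\psi_j(s)$ locally uniformly. On the slabs, the rescaled $g_1$ and $g_2$ then converge to $\psi_1(s)$ and $\psi_2(s+\zeta^Ty)$. After centring, these two functions cannot be nonzero and proportional. Otherwise the second would not depend on $y$, so $\psi_2'$ would vanish on the range of $s+\zeta^Ty$, and the second function would be constant.

Fix $\delta>0$. By this observation and Lemma 3, the cosine of the angle between the centred slab vectors of $g_1$ and $g_2$ is eventually bounded away from one, over all windows in which both have $\|\cdot\|_*\ge\delta$. The rescaled functions are uniformly Lipschitz, so polynomials approximate them uniformly as $D\to\infty$. Put $r_j(I)=\|\Pi^0_{a,I}g_j\|_*$. For each large $D$ there is thus $c_\delta<1$ such that, for large $n$,

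$$\cos\angle(\Pi^0_{a,I}g_1,\Pi^0_{a,I}g_2)\le c_\delta\quad\text{whenever }r_1(I),r_2(I)\ge\delta. \tag{S.8}$$

Let $\xi_j(I)$ be $\xi_a(I)$ computed for $g_j$, and set

$$\Lambda=\max_{j,I}\{r_j(I)+\xi_j(I)^{1/2}\}.$$

Suppose the maximum is attained at $j=1$ and $I^*$. The argument for $j=2$ is the same, since $a$ is within $\lambda\log n$ of both directions. Apply T4 to $g_1$, with $k$ the rank of $I^*$. It gives a window $I$ such that $r_1(I)\ge r_1(I^*)$ and the first inequality below holds, where $e$ is the vector $e_{a,I}$ of $g_1$:

$$\Lambda-o(1)\le\frac{e^T\mathbf Y}{\sigma\sqrt{2\ell}}\le\frac{e^Tg_2}{\sigma\sqrt{2\ell}}+\xi_2(I)^{1/2}+o(1).$$

The second inequality is T2 for $g_2$. If $r_1(I),r_2(I)\ge\delta$, then (S.8) bounds the right side by $\Lambda-(1-c_\delta)\delta+o(1)$, which is impossible for large $n$. So $r_1(I^*)<\delta$ or $r_2(I)<\delta$. In either event $\Lambda\le1+\delta+o(1)$, because $\xi_j\le1+o(1)$.

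Now take $v_n=u_n$ and the target window. Let $D\to\infty$ and $\delta\to0$, and then enlarge $W$ and $\mathcal K$. Since $\zeta^Ty$ is bounded, we obtain

$$c_0f\inf_b\int_{-T}^T(\psi_j-b)^2\le1\quad\text{for every }T\text{ and }j=1,2.$$

The minimizing constants stay bounded as $T\to\infty$. By Fatou's lemma, there are constants $c_j$ with $c_0f\int(\psi_j-c_j)^2\le1$.

By (S.7), $\psi_1(s)-\psi_2(s+\zeta^Ty)$ is square integrable for $ds\,d\nu$ on $\mathbb R\times\mathbb R^{p-1}$. This forces $c_1=c_2$. Then (S.1) gives $|\psi_1(0)-\psi_2(0)|\le2w(f)$.

*Case 3: $d/\lambda\to\infty$.* Put $H=(\lambda d)^{1/2}$. For any sequence of windows $I_n\ni v_n$, let $c_n=\eta_1^H(v_n)$. By Lemma 2(b), $c_n=\eta_2^H(v_n)+o(\lambda^m)$. We first show that

$$\|\Pi_{\bar\beta_1,I_n}(g_2-c_n)\|_*\to0,\qquad\|\Pi_{\bar\beta_2,I_n}(g_1-c_n)\|_*\to0. \tag{S.9}$$

By symmetry it suffices to prove the first limit.

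On the slab, $t=\beta_2^Tx$ lies in the interval $\{t\in\beta_2^T\mathcal K:|t-v_n|\le Cd\}$. There the function $\phi_n=(\eta_2-c_n)/\lambda^m$ is bounded by Lemma 2(a), and hence has derivative $O(1/\lambda)$. Its means over length $H$ are $o(1)$ by Lemma 2(b). So its integral over any subinterval is $o(d)+O(H)=o(d)$.

Let $Q$ be the intersection of the slab with a box in $(s,y)$. Integrate first along lines orthogonal to $\bar\beta_1$ on which $t$ changes at a rate of order $d$. Integration by parts against $f_X$ on each line gives

$$E\{\phi_n(\beta_2^TX)1_Q(X)\}=o(\lambda).$$

Write $\phi_n$ as a mixture of indicators with total mass $O(1/\lambda)$. By (S.2), the sum $\sum_{X_i\in Q}\phi_n(\beta_2^TX_i)$ differs from $n$ times this expectation by

$$O\{\lambda^{-1}(n\lambda\log n)^{1/2}\}=O(n\lambda^m)=o(n\lambda).$$

Approximating polynomials by step functions, and using the convergence of the Gram matrices in Lemma 3, proves (S.9).

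Take $v_n=u_n$. By Lemma 2(a), we may assume that $\lambda^{-m}\{\eta_j(u_n+\lambda s)-c_n\}\to\psi_j(s)$ locally uniformly. For the target window $I$, let $r_j$ be the limit of $\|\Pi^0_{\bar\beta_j,I}g_j\|_*$. Let $\xi_j\in[0,1]$ be the limit of $\xi_{\bar\beta_j}(I)$ computed for $g_j$.

Apply T2 to both pairs in the direction $\bar\beta_1$, and use (S.9). This gives

$$r_1\le\lim\|\Pi_{\bar\beta_1,I}(g_1-c_n)\|_*\le\xi_1^{1/2}+(q+\xi_2)^{1/2}, \tag{S.10}$$

and the same holds with the indices exchanged. The right side is bounded independently of the frame, so $\psi_1,\psi_2\in L_2(\mathbb R)$.

Suppose that $\xi_1>0$. Then the rank of $I$ for $g_1$ eventually exceeds $\lceil\ell\rceil$. By T4 for $g_1$, at least $\lceil\ell\rceil$ windows $I'$ have

$$\|\Pi^0_{\bar\beta_1,I'}\mathbf Y\|_*\ge r_1+\xi_1^{1/2}-o(1).$$

By T3 for $g_2$, one of them also has $\|\Pi_{\bar\beta_1,I'}(\mathbf Y-g_2)\|_*\le1+o(1)$. By (S.9), $\|\Pi^0_{\bar\beta_1,I'}g_2\|_*\to0$. Therefore

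$$r_1+\xi_1^{1/2}\le1,\qquad\text{and so}\qquad r_1^2\le1-\xi_1. \tag{S.11}$$

Likewise $\xi_2>0$ implies $r_2^2\le1-\xi_2$. There are three possibilities.

- If $\xi_1=\xi_2=0$, then (S.10) gives $r_1^2+r_2^2\le2q$.
- If both are positive, then (S.11) gives $r_1^2+r_2^2\le2$.
- If exactly one is positive, say $\xi_1$, then $r_1^2+r_2^2\le(1-\xi_1)+(q+\xi_1)=1+q$.

Thus $r_1^2+r_2^2\le2\max(1,q)$ in every frame. Since $\psi_j\in L_2$, the effect of centring vanishes as $W\to\infty$. Exhausting the frames gives

$$c_0f\int\psi_1^2+c_0f\int\psi_2^2\le2\max(1,q).$$

By (S.1) and the concavity of $r^\gamma$, we conclude that $|\psi_1(0)|+|\psi_2(0)|\le2\max(1,q)^\gamma w(f)$. ∎

## S2 Proofs of the theorems

**Proof of Theorem 1.** All bounds are uniform over the true pair $g_0=(\eta,\beta_0)$.

*The effect of the direction.* The argument for T1 in Lemma 1 gives $\Delta(g_0)\le C$ with probability tending to one. On that event $\Delta(\tilde g)$, $\|\tilde\eta\|_\infty$ and $[\tilde\eta]_2$ are bounded. So, with probability tending to one, Lemma 2 applies to $\tilde g$ and $g_0$, with sample size $n_0$ and larger values of $L$ and $M$.

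Let $x\in\mathcal K_0$ and $s=\tilde\beta^Tx\in[b_1-h,b_2+h]$. Both $s$ and $\beta_0^Tx$ lie in $\beta_0^T\mathcal K_0$. Comparing $\eta$ at each of them with $\tilde\eta(s)$ by Lemma 2(a) gives

$$|\eta(\beta_0^Tx)-\eta(\tilde\beta^Tx)|\le C(\log^2n/n)^{2/5}. \tag{S.12}$$

On $\Theta_n(\kappa)$ with $\kappa<1/2$, Lemma 2 also gives $\|\tilde\beta-\beta_0\|\to0$. Then $\beta_0^Tx\in\mathcal U_0$ for every $x\in\mathcal X$ with $s\in[b_1-h,b_2+h]$, so (S.12) holds without trimming.

*The local linear expansion.* Condition on the pilot sample, and let $f$ be the subdensity of $\tilde\beta^TX$ on $\{X\in\mathcal K_0\}$. Near $\mathcal U$ it is bounded above and away from zero, uniformly in $\tilde\beta$.

It is also uniformly Lipschitz there. Indeed, for $u<u'$, a homothety centred at a point of $\mathcal K_0$ with index $b_2+\delta_0$ maps the section at $u$ into the section at $u'$. Its ratio is $1-O(u'-u)$, and $\log f_X$ is Lipschitz on $\mathcal K_0$. Hence $f(u')\ge\{1-C(u'-u)\}f(u)$, and the reverse inequality follows by using $b_1-\delta_0$. In the untrimmed case, replace $\mathcal K_0$ by $\mathcal X$.

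Put $n_1=n-n_0$ and $K_l(t)=t^lK(t)$, and define

$$S_l(u)=\frac1{n_1h}\sum_{i\in\mathcal J}K_l\Big(\frac{U_i-u}h\Big),\qquad T_l(u)=\frac1{n_1h}\sum_{i\in\mathcal J}K_l\Big(\frac{U_i-u}h\Big)\varepsilon_i .$$

By (S.2), $S_l=f\int K_l+O_P(n^{-c})$ uniformly on $\mathcal U$. The local linear weights therefore have bounded absolute sum, and they reproduce linear functions. By (S.12) and $\rho>1/5$,

$$\hat\eta-\eta=\frac{S_2T_0-S_1T_1}{S_0S_2-S_1^2}+O_P\{n^{-c}(nh)^{-1/2}\}.$$

Also $n\hat f=n_1S_0$, and $\hat\sigma^2=\sigma^2+O_P(n^{-c})$ by Lemma 2(a).

*Gaussian approximation.* Ordered by $U_i$, the errors are i.i.d. and independent of the design. By Komlós, Major, and Tusnády (1976), their first $n$ partial sums can be coupled with $\sigma$ times a Brownian motion, with maximal error $o_P(n^{1/4})$.

The number of $U_i\le u$ differs from $n_1\int^uf$ by $O_P(n^{1/2})$, uniformly in $u$. Lévy's modulus of continuity and a time change then give a Brownian motion $\mathbb B$ such that, uniformly in $u$,

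$$\sum_{i\in\mathcal J,\,U_i\le u}\varepsilon_i=\sigma\int^u\{n_1f(v)\}^{1/2}\,d\mathbb B(v)+O_P\{n^{1/4}(\log n)^{1/2}\}.$$

Integrate by parts, using $\rho<1/2$. Replacing $f(v)$ by $f(u)$ within a kernel window adds an error $O_P\{h(\log n)^{1/2}\}$, again by Lévy's modulus. Thus

$$(n_1h)^{1/2}T_l(u)=\sigma f(u)^{1/2}h^{-1/2}\int K_l\Big(\frac{v-u}h\Big)d\mathbb B(v)+O_P(n^{-c}),$$

and the Gaussian terms are uniformly $O_P\{(\log n)^{1/2}\}$.

The studentized supremum in the theorem is therefore within $O_P(n^{-c})$ of $\sup_{0\le t\le(b_2-b_1)/h}|Z(t)|$. Here $Z$ is a stationary centred Gaussian process whose covariance has compact support and equals $1-t^2\int K'^2/(2\nu_0)+o(t^2)$ at zero. For such a process,

$$P\{B(\sup|Z|-d_{n0})<x\}\to\exp(-2e^{-x})$$

by Bickel and Rosenblatt (1973, Appendix). The law of $Z$ does not depend on $g_0$ or $\tilde\beta$, so the convergence is uniform. ∎

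**Proof of Theorem 2.** The band covers $\eta$ whenever $g_0\in\mathcal C_n$. By Lemma 1, this has probability tending to one uniformly. For normal errors, the law of $R$ under $g_0$ does not depend on $\sigma$, so the definition of $\tau(g_0)$ gives the finite-sample statement. This proves (i).

For (ii), work on $E_n\cap\{g_0\in\mathcal C_n\}$. Suppose that $\mathcal W_\kappa(\mathcal I_n)>(1+\delta)\Gamma(\kappa)$ for some such data set and some $g_0\in\Theta_n(\kappa)$, for infinitely many $n$. Choose $u_n$ and $g_1,g_2\in\mathcal C_n$ that witness this, and pass to a subsequence along which the limits $q$ and $f$ of Lemma 4 exist.

If $\kappa\ge1/2$, then $q\le p-1=(p-1)\theta$ and $f\ge\limsup f^*(u_n)$.

If $\kappa<1/2$, Lemma 2 applied to $g_0$ and $g_j$ gives

$$\|\beta_j-\beta_0\|\le Cn^{\kappa-1/2}(\log n)^{1/2}.$$

Hence $q\le(p-1)\theta_+$ and $f=\lim f^*(u_n)$.

In both cases Lemma 4 is contradicted. ∎

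**Proof of Theorem 3.** Let $u_0$ be the midpoint of $\mathcal U$, and let $\beta_0$ minimize $f_\beta(u_0)$ over $\mathcal B$. Put $f=f_{\beta_0}(u_0)=f^*(u_0)$. Fix a smooth compactly supported $\eta^*$ with $S(\eta^*)=2$. We may assume $\delta<1$.

For each $r>0$ there is a compactly supported $\psi$ with

$$[\psi]_m<L,\qquad c_0f\int\psi^2<r,\qquad\psi(0)>(1-\delta)r^\gamma w(f). \tag{S.13}$$

To obtain it, take a nearly extremal function in (S.1), shrink it slightly, and multiply it by a smooth cutoff at scale $T$. Its derivatives up to order $m'$ are bounded, so by Leibniz's rule the cutoff raises the seminorm by $O(T^{-(m-m')})$.

We condition on a design satisfying (S.2). For a bump $b(u)=\lambda^m\psi\{(u-v)/\lambda\}$, we then have, as $(\beta,v)\to(\beta_0,u_0)$ and $n\to\infty$,

$$\mu^2:=\sigma^{-2}\sum_ib(\beta^TX_i)^2=\{1+o(1)\}\,2\ell c_0f\int\psi^2 . \tag{S.14}$$

*Case 1: $(p-1)\theta\le1$.* This is the classical construction with a known index. Take $r=1$. Place $N\asymp1/(\lambda\log n)$ bumps $b_j$ in $[u_0,u_0+1/\log n]$, separated by a large multiple of $\lambda$. For large $n$, all links $\eta^*/\log n+\sum_j\pm b_j$, paired with $\beta_0$, belong to $\Theta_n(\kappa)$.

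Give the signs independent uniform priors. The supports are disjoint, so no rule recovers all the signs with probability greater than $\prod_j\Phi(\mu_j)$, where $\Phi$ is the standard normal distribution function. This product tends to zero by (S.13), (S.14) and $\log N\sim\ell$.

A band that covers the link and has $\mathcal W_\kappa<1-\delta$ determines all the signs. So the prior probability that $\mathcal W_\kappa\ge1-\delta$ is at least $1-\alpha-o(1)$.

*Case 2: $r=(p-1)\theta>1$.* We rotate a single bump, as in Lepski and Serdyukova (2014). The constant comes from a truncated likelihood ratio argument of the kind used by Dümbgen and Spokoiny (2001).

Let $\kappa'=\min(\kappa,1/2)$ and $\eta_n=n^{-\kappa'}\eta^*$, and let $b$ be the bump at $u_0$. Choose $\beta_1,\dots,\beta_N\in\mathcal B$ within $n^{\kappa'-1/2}/\log n$ of $\beta_0$, at mutual distances of at least $\lambda\log^2n$, with $\log N=\{r+o(1)\}\ell$. Since $S(b)=O(\lambda^{m+1})=o(n^{-1/2})$, the pairs $(\eta_n,\beta_0)$ and $(\eta_n\pm b,\beta_j)$ lie in $\Theta_n(\kappa)$ for large $n$. Denote their laws by $P_0$ and $P_j^\pm$.

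We have

$$\sum_i\{\eta_n(\beta_j^TX_i)-\eta_n(\beta_0^TX_i)\}^2=O(\log^{-2}n).$$

Up to $o(1)$ in total variation, we may therefore replace the mean under $P_j^\pm$ by $\eta_n(\beta_0^Tx)\pm b(\beta_j^Tx)$. Fix the sign. The likelihood ratios with respect to $P_0$ are then $\Lambda_j=\exp(\mu_jZ_j-\mu_j^2/2)$, where the $Z_j$ are jointly normal and standard under $P_0$.

For $j\ne k$, the supports of $b(\beta_j^Tx)$ and $b(\beta_k^Tx)$ meet in a set of probability $O(\lambda^2/\|\beta_j-\beta_k\|)$. By (S.2), uniformly in $j\neq k$,

$$\sum_i|b(\beta_j^TX_i)b(\beta_k^TX_i)|\le C\lambda^{2m}\Big(\frac{n\lambda}{\log^2n}+\log n\Big)\to0,$$

so $E_0\Lambda_j\Lambda_k\to1$.

Let $\Lambda_j'=\Lambda_j1\{Z_j\le\mu_j+\ell^{1/4}\}$. Then $E_0\Lambda_j'=\Phi(\ell^{1/4})\to1$. By (S.13) and (S.14),

$$E_0\Lambda_j'^2\le\exp(\mu_j^2/2+\mu_j\ell^{1/4})=o(N).$$

Hence $N^{-1}\sum\Lambda_j'\to1$ in $L_2(P_0)$, and $N^{-1}\sum\Lambda_j\to1$ in $L_1(P_0)$. Each of the two mixtures $N^{-1}\sum_jP_j^\pm$ is thus within $o(1)$ of $P_0$ in total variation.

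By the coverage assumption, under $P_0$ the interval $\mathcal I_n'(u_0)$ contains each of the points $\eta_n(u_0)\pm b(u_0)$ with probability at least $1-\alpha-o(1)$. It contains both with probability at least $1-2\alpha-o(1)$. On that event, (S.13) gives $\mathcal W_\kappa(\mathcal I_n')\ge(1-\delta)r^\gamma=(1-\delta)\Gamma(\kappa)$. ∎
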